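\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerbound}{PAC-Bound}
\newenvironment{pacbound}[1]{\renewcommand\theinnerbound{#1}\innerbound}{\endinnerbound}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\F}{\mathbb F}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator*{\E}{\mathbf E}

\title{Tail Bounds for Realizable Learning: From a Leave-$k$-Out Inequality to the Minimax Failure Probability}
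\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the failure probability of a learner can be in realizable classification, in the worst case over classes of VC dimension $d$. Our main tool extends the one-inclusion theorem from one held-out example to any number of them. It shows that the minimax value of $\E e^{\lambda nR}$, where $R$ is the risk after $n$ examples, converges to exactly $(1-\lambda)^{-d}$. It also shows that the minimax probability of a risk above $\epsilon$ is $e^{-n\,\kl(d/n\|\epsilon)}$, up to a factor polynomial in $n\epsilon$. For $d\ge2$ and $\epsilon\to0$, the factor shrinks to $O(\sqrt d)$. This locates the PAC sample complexity $m$ up to a small additive term, where earlier bounds lose a constant factor. With $L=\ln(1/\delta)$ and $\epsilon\to0$, we obtain $\epsilon m=d+(1+o(1))\sqrt{2dL}$ when $1\ll L\ll d$, and $\epsilon m=L+d\ln L+O_d(1)$ when $d\ge2$ is fixed. The last formula shows that the binomial tail known from convex programming is not attainable for all VC classes. Our upper bounds also cover partial classes, multiclass problems and bounded losses.
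\end{abstract}

\section{Previous Work and Scope}

Our starting point is the one-inclusion theorem of \citet{hlw}. The closest earlier result is that of \citet{acsz}, who turn leave-one-out bounds into high-probability bounds at the price of a constant factor. Counting the subsets of a sample on which a solution fails entirely is an idea from geometric optimization \citep{cs,gw}.

Learners may be randomized, as in the definition of sample complexity used by \citet{hanneke}, and they may depend on $\epsilon$ and $\delta$. They output ordinary, deterministic classifiers. Input spaces are countable, so that no question of measurability arises. We make no claim about running time.

\section{Introduction}

A class of VC dimension $d$ can be learned to risk $\epsilon$, with failure probability $\delta$, from $O((d+\ln(1/\delta))/\epsilon)$ examples. This was proved by \citet{hanneke}, following \citet{simon}, and the order is optimal \citep{behw,ehkv}. The same order is attained by bagging \citep{larsen}, by a vote of one-inclusion predictors \citep{acsz}, and by a vote of three consistent classifiers \citep{rz}. Hanneke and Larsen both ask whether their large constants can be reduced. The best explicit guarantee that we know of is the risk bound $9.64\,(d+\ln(2/\delta))/n$ of \citet{acsz}.

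\smallskip
Much more precise answers are known in two situations. Firstly, the \emph{expected} risk can be made at most $d/(n+1)$ \citep{hlw}, and the leading constant is optimal \citep{lls}. Secondly, for convex programs with $d$ variables, the risk exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:cg}
\Pr\big(\Bin(n,\epsilon)\le d-1\big),
\end{equation}
as shown by \citet{cg}. Neither result gives a sharp tail bound for general VC classes. A predictor with optimal expected risk can have a tail as heavy as Markov's inequality permits \citep{notalways}. As for~\eqref{eq:cg}, it relies on stability: the solution is determined by $d$ examples and does not change when others are deleted. Stable compression schemes do give good tails \citep{bhmz}, but \citet{hs} have constructed classes for which any such scheme must retain $\Omega(d^2)$ examples.

\smallskip
We show that the main counting consequence of stability holds for every VC class, although stability itself does not. Call a subset of a sample \emph{missed} if the learner, trained on the rest of the sample, errs on all of its elements. The one-inclusion theorem gives a learner with at most $d$ missed singletons. For a nondegenerate program whose solutions are determined by exactly $d$ examples, the number of missed sets of size $k$ is $\binom{d+k-1}{k}$ \citep{gw}, which is the coefficient of $\lambda^k$ in $(1-\lambda)^{-d}$. Section~\ref{sec:lko} proves that, for every VC class and every $\lambda\in(0,1)$, some learner keeps the generating function of its missed sets below $(1-\lambda)^{-d}$ in expectation. The proof follows a weighted majority vote whose weights depend on its own errors, while the sample is gradually revealed.

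\smallskip
Section~\ref{sec:pac} converts this inequality into PAC bounds. The simplest one says that, with probability at least $1-\delta$, the risk is at most
\[
\frac{d+\sqrt{2d\ln(2/\delta)}+\ln(2/\delta)}{n}\,.
\]

\smallskip
Section~\ref{sec:lower} gives three lower bounds. The first shows that our bound on the exponential moment is exact, and the second shows that one cannot do substantially better than~\eqref{eq:cg}. The third is less expected: for $d\ge2$, some classes force a failure probability larger than~\eqref{eq:cg} by an unbounded factor. Section~\ref{sec:minimax} combines these results into estimates of the minimax failure probability and of the sample complexity. Section~\ref{sec:conclusion} lists what remains open.

\section{Basic Definitions}

Let $\X$ be a countable input space and $\Y$ a finite label space. A \emph{loss} is a function $\ell:\Y\times\Y\to[0,1]$ with $\ell(y,y)=0$. For a classifier $h:\X\to\Y$ and an example $z=(x,y)$, we write $\ell_z(h)=\ell(h(x),y)$. The \emph{risk} of $h$ under a distribution $D$ on $\X\times\Y$ is $R_D(h)=\E_{z\sim D}\ell_z(h)$. Whenever we speak of VC dimension, $\Y=\{0,1\}$ and $\ell$ is the zero-one loss.

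A \emph{labeled set} is a finite set of examples with distinct inputs. A \emph{problem} is a nonempty family $\Sc$ of labeled sets that is closed under taking subsets. A distribution is \emph{realizable} if every finite subset of its support belongs to $\Sc$. A class $\Hc\subseteq\Y^\X$ defines the problem made of the labeled sets that agree with some member of $\Hc$.

A \emph{learner} $A$ maps a sequence of examples and an independent random seed to a classifier, which need not belong to $\Hc$. We denote by $S_n\sim D^n$ a sample of $n$ independent examples. Probabilities and expectations include the seed unless stated otherwise.

\begin{definition}\label{def:loo}
A problem $\Sc$ has \emph{leave-one-out constant} $\kappa>0$ if one can assign a distribution $\sigma(S,x)$ on $\Y$ to each $S\in\Sc$ and each input $x$ absent from $S$, in such a way that
\[
\sum_{z=(x,y)\in Z}\ \E_{a\sim\sigma(Z\setminus\{z\},x)}\ell(a,y)\ \le\ \kappa
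\qquad\text{for every }Z\in\Sc.
\]
\end{definition}

The next theorem is the only property of VC classes that our upper bounds use.

\begin{theorem}[\citealp{hlw}]\label{thm:hlw}
A class of VC dimension at most $d$, where $d\ge1$, has leave-one-out constant $d$.
\end{theorem}

The same holds for partial concept classes \citep{ahhm}. For multiclass problems, one can take for $\kappa$ any positive integer that bounds the one-inclusion hypergraph density at all sample sizes \citep[see][]{acsz}.

\begin{definition}
The \emph{minimax failure probability} is
\[
\delta_d(n,\epsilon)\ =\ \sup_{\Hc}\ \inf_A\ \sup_D\ \Pr\big(R_D(A(S_n))>\epsilon\big),
\]
where $\Hc$ ranges over classes of VC dimension at most $d$, and $D$ over realizable distributions. The \emph{sample complexity} $m_d(\epsilon,\delta)$ is the least $n$ such that every such class has a learner with $\Pr(R_D(A(S_n))>\epsilon)\le\delta$ for all realizable $D$.
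\end{definition}

Since a learner can ignore examples, $\delta_d(n,\epsilon)>\delta$ implies $m_d(\epsilon,\delta)>n$. We use two rate functions,
\[
\kl(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}
\qquad\text{and}\qquad
I_\kappa(t)=t-\kappa-\kappa\ln\frac t\kappa\,.
\]
The function $I_\kappa$ increases from $0$ to $\infty$ on $[\kappa,\infty)$, and we denote its inverse by $\tau_\kappa$.

\section{From Leave-One-Out to Leave-$k$-Out}\label{sec:lko}

This section proves the inequality on which all our upper bounds rest. We first treat a labeled set drawn from a known prior (Section~\ref{sec:prior}). We then remove the prior (Section~\ref{sec:general}) and pass to independent samples (Section~\ref{sec:iid}).

A \emph{table} $H=(h_S)_{S\in\Sc}$ assigns a classifier to every set of $\Sc$. For $\lambda\in(0,1)$ and $Z\in\Sc$, let
\begin{equation}\label{eq:V}
V_\lambda(H,Z)\ =\ \sum_{K\subseteq Z}\lambda^{|K|}\prod_{z\in K}\ell_z\big(h_{Z\setminus K}\big).
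\end{equation}
For the zero-one loss, the coefficient of $\lambda^k$ is the number of missed sets of size $k$.

\subsection{A Vote Weighted by Its Own Errors}\label{sec:prior}

\begin{lemma}\label{lem:flow}
Let $\X$ be finite, and let $\Sc$ have leave-one-out constant $\kappa$. For any $\lambda\in(0,1)$ and any distribution $\pi$ on $\Sc$, there is a table $H$ such that
\[
\E_{Z\sim\pi}V_\lambda(H,Z)\ \le\ (1-\lambda)^{-\kappa}.
\]
\end{lemma}

\begin{proof}
For $s\in[1-\lambda,1]$, a labeled set $S$ and a classifier $h$, define
\[
G_s(S,h)\ =\ s^{|S|}\sum_{Z\in\Sc:\,Z\supseteq S}\pi(Z)\prod_{z\in Z\setminus S}\Big(1-s+(\lambda-1+s)\,\ell_z(h)\Big).
\]
This quantity is nonnegative. It vanishes if $S\notin\Sc$, and it does not depend on the values of $h$ at the inputs of $S$. Let
\[
\psi_s(S)=\min_h G_s(S,h)
\qquad\text{and}\qquad
\Psi(s)=\sum_{S\in\Sc}\psi_s(S).
\]
At $s=1-\lambda$, each factor of the product equals $\lambda$, so the binomial theorem gives $\Psi(1-\lambda)=1$. At $s=1$, each factor equals $\lambda\ell_z(h)$, so
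\[
\Psi(1)=\min_H\ \E_{Z\sim\pi}V_\lambda(H,Z).
\]
It therefore suffices to show that $s^{-\kappa}\Psi(s)$ is nonincreasing.

The function $\Psi$ is the minimum of finitely many polynomials, one for each table. Hence it is continuous, and differentiable outside a finite set. Fix a point $s\in(1-\lambda,1)$ of differentiability, and choose a minimizer $h_S$ of $G_s(S,\cdot)$ for every $S$. The polynomial of this table lies above $\Psi$ and touches it at $s$, so its derivative at $s$ is $\Psi'(s)$.

Write $S+z$ for $S\cup\{z\}$. Below, $x$ ranges over the inputs absent from $S$. The derivative of the factor indexed by $z$ is $-(1-\ell_z(h))$. Thus, for any fixed $h$,
\begin{equation}\label{eq:derivative}
s\,\frac{\partial}{\partial s}G_s(S,h)
\ =\ |S|\,G_s(S,h)-\sum_x\sum_{y\in\Y}\big(1-\ell(h(x),y)\big)\,G_s\big(S+(x,y),h\big).
\end{equation}

Let us now use the optimality of $h_S$ at a single input $x$. Each $Z$ contains at most one example with input $x$, so
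\[
G_s(S,h)\ =\ C+\frac{\lambda-1+s}{s}\sum_y\ell(h(x),y)\,G_s\big(S+(x,y),h\big),
\]
where neither $C$ nor the numbers $G_s(S+(x,y),h)$ depend on $h(x)$. As $\lambda-1+s>0$, the label $h_S(x)$ must maximize
\begin{equation}\label{eq:vote}
a\ \longmapsto\ \sum_y\big(1-\ell(a,y)\big)\,G_s\big(S+(x,y),h_S\big).
\end{equation}
The maximum is at least the average over $a\sim\sigma(S,x)$, with $\sigma$ as in Definition~\ref{def:loo}. Since $1-\ell\ge0$ and $G_s(\cdot,h_S)\ge\psi_s(\cdot)$, we get
\begin{equation}\label{eq:compare}
\sum_y\big(1-\ell(h_S(x),y)\big)\,G_s\big(S+(x,y),h_S\big)
\ \ge\ \sum_y\Big(1-\E_{a\sim\sigma(S,x)}\ell(a,y)\Big)\,\psi_s\big(S+(x,y)\big).
\end{equation}

Sum the right-hand side of~\eqref{eq:compare} over $S$ and $x$, and group the terms by $T=S+(x,y)$. Because $\Sc$ is closed under taking subsets, the result is
\[
\sum_{T\in\Sc}\psi_s(T)\sum_{z=(x,y)\in T}\Big(1-\E_{a\sim\sigma(T\setminus\{z\},x)}\ell(a,y)\Big)
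\ \ge\ \sum_{T\in\Sc}\big(|T|-\kappa\big)\,\psi_s(T).
\]
Finally, summing~\eqref{eq:derivative} over $S$ with $h=h_S$ gives
\[
s\,\Psi'(s)\ \le\ \sum_S|S|\,\psi_s(S)-\sum_T\big(|T|-\kappa\big)\psi_s(T)\ =\ \kappa\,\Psi(s),
\]
which is the required monotonicity.
\end{proof}

For the zero-one loss, \eqref{eq:vote} says that $h_S$ is a weighted majority vote of the sets $Z\supseteq S$. The weight of $Z$ grows geometrically with the number of its other examples that the vote misclassifies.

\subsection{The General Theorem}\label{sec:general}

We call a table \emph{consistent} if $h_S(x)=y$ whenever $(x,y)\in S$.

\begin{theorem}[Leave-$k$-out inequality]\label{thm:lko}
For any problem $\Sc$ with leave-one-out constant $\kappa$ and any $\lambda\in(0,1)$, there is a random consistent table $H$ such that
\[
\E_H V_\lambda(H,Z)\ \le\ (1-\lambda)^{-\kappa}\qquad\text{for every }Z\in\Sc.
\]
\end{theorem}

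\begin{proof}
If $\X$ is finite, apply the minimax theorem to the finite game with payoff $V_\lambda(H,Z)$. By Lemma~\ref{lem:flow}, its value is at most $(1-\lambda)^{-\kappa}$.

Otherwise, write $\X$ as an increasing union of finite sets $\X_j$. The members of $\Sc$ with inputs in $\X_j$ form a problem with the same constant $\kappa$. Take a random table for that problem, and fill all other entries with a fixed label. We obtain a sequence of distributions on the compact metrizable space $\Y^{\Sc\times\X}$, and some subsequence converges weakly. For fixed $Z$, the function $V_\lambda(\cdot,Z)$ depends on finitely many coordinates, so it is continuous. The inequality holds for all large $j$, and therefore in the limit.

In both cases, $V_\lambda$ never evaluates $h_S$ at an input of $S$. We can thus overwrite these values to make the table consistent.
\end{proof}

\subsection{The Moments of the Risk}\label{sec:iid}

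Let $A_\lambda$ be the learner that draws $H$ as in Theorem~\ref{thm:lko} and returns $h_S$, where $S$ is the set of distinct examples that it has received.

\begin{corollary}\label{cor:moments}
For any realizable $D$ and any integer $m\ge0$,
\begin{equation}\label{eq:moments}
\sum_{k=0}^m\binom mk\lambda^k\,\E\Big[R_D\big(A_\lambda(S_{m-k})\big)^k\Big]\ \le\ (1-\lambda)^{-\kappa}.
\end{equation}
\end{corollary}

\begin{proof}
Draw $(z_1,\dots,z_m)\sim D^m$, and let $Z$ be the set of these examples. By independence, the left-hand side of~\eqref{eq:moments} is the expectation of
\begin{equation}\label{eq:indices}
\sum_{J\subseteq\{1,\dots,m\}}\ \prod_{i\in J}\lambda\,\ell_{z_i}\big(A_\lambda((z_j)_{j\notin J})\big).
\end{equation}
By consistency, the term of $J$ vanishes if some $z_i$ with $i\in J$ also occurs outside $J$. Each remaining $J$ is determined by the set $K=\{z_i:i\in J\}$, and its classifier is $h_{Z\setminus K}$. Repeated factors lie in $[0,1]$, so the term of $J$ is at most the term of $K$ in~\eqref{eq:V}. Hence~\eqref{eq:indices} is at most $V_\lambda(H,Z)$, and Theorem~\ref{thm:lko} applies.
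\end{proof}

\section{PAC Bounds}\label{sec:pac}

We use Corollary~\ref{cor:moments} in two ways. Averaging over $m$ gives a bound suited to small $\epsilon$, and keeping a single term gives the right exponent for larger $\epsilon$. We then consider deterministic learners.

\subsection{A Bound from the Exponential Moment}

\begin{lemma}\label{lem:mgf}
For any problem with leave-one-out constant $\kappa$, any $\lambda\in(0,1)$, any $\nu>0$ and any $n$, there is a learner $A$ such that, for all realizable $D$,
\[
\E e^{\lambda\nu R_D(A(S_n))}\ \le\ \frac{(1-\lambda)^{-\kappa}}{\Pr(\Poi(\nu)\le n)}\,.
\]
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:moments} by $e^{-\nu}\nu^m/m!$ and sum over $m$. With $j=m-k$, this gives
\[
\sum_{j\ge0}\frac{e^{-\nu}\nu^j}{j!}\,\E e^{\lambda\nu R_D(A_\lambda(S_j))}\ \le\ (1-\lambda)^{-\kappa}.
\]
The learner $A$ draws $j$ from $\Poi(\nu)$ conditioned on $j\le n$, and runs $A_\lambda$ on the first $j$ examples.
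\end{proof}

\begin{pacbound}{1}\label{pb:poisson}
For any problem with leave-one-out constant $\kappa$, and any $n$ and $\epsilon$ with $n\epsilon>\kappa$, there is a learner $A$ such that, for all realizable $D$,
\[
\Pr\big(R_D(A(S_n))\ge\epsilon\big)\ \le\ 2\,e^{-I_\kappa(n\epsilon)}\ =\ 2\Big(\frac{en\epsilon}{\kappa}\Big)^{\kappa}e^{-n\epsilon}.
\]
In particular, for any $\delta\in(0,1)$, some learner satisfies, with probability at least $1-\delta$,
\[
R_D(A(S_n))\ \le\ \frac{\tau_\kappa(\ln(2/\delta))}{n}\ \le\ \frac{\kappa+\sqrt{2\kappa\ln(2/\delta)}+\ln(2/\delta)}{n}\,.
\]
\end{pacbound}

\begin{proof}
Apply Lemma~\ref{lem:mgf} with $\nu=n$ and $\lambda=1-\kappa/(n\epsilon)$. Since $n$ is a median of $\Poi(n)$, Markov's inequality bounds the probability by $2(1-\lambda)^{-\kappa}e^{-\lambda n\epsilon}=2e^{-I_\kappa(n\epsilon)}$. The last inequality of the statement is Lemma~\ref{lem:tau} (in Appendix~\ref{app}).
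\end{proof}

\subsection{A Bound from a Single Moment}

\begin{pacbound}{2}\label{pb:kl}
For any problem with leave-one-out constant $\kappa$, any $\epsilon\in(0,1)$ and any $n>\kappa/\epsilon$, there is a learner $A$ such that, for all realizable $D$,
\[
\Pr\big(R_D(A(S_n))\ge\epsilon\big)\ \le\ \sqrt{1+12(n+1)\epsilon}\ \,e^{-n\,\kl(\kappa/n\|\epsilon)}.
\]
\end{pacbound}

\begin{proof}
Let $\lambda=\frac{n\epsilon-\kappa}{\epsilon(n-\kappa)}\in(0,1)$, let $u=\lambda\epsilon$, and take $A=A_\lambda$. For any $k\ge0$, keep only the $k$th term of~\eqref{eq:moments} with $m=n+k$. By Markov's inequality,
\begin{equation}\label{eq:single}
\Pr\big(R_D(A(S_n))\ge\epsilon\big)\ \le\ \frac{(1-\lambda)^{-\kappa}}{\binom{n+k}{k}u^k}\,.
\end{equation}
The numbers $\binom{n+k}{k}u^k(1-u)^{n+1}$ form a negative binomial distribution, with variance $(n+1)u/(1-u)^2$ and mode $k=\lfloor nu/(1-u)\rfloor$. For this $k$, Lemma~\ref{lem:mode} gives
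\[
\binom{n+k}{k}u^k\ \ge\ \frac{(1-u)^{-n}}{\sqrt{(1-u)^2+12(n+1)u}}\ \ge\ \frac{(1-u)^{-n}}{\sqrt{1+12(n+1)\epsilon}}\,.
\]
Moreover, $1-\lambda=\frac{\kappa(1-\epsilon)}{\epsilon(n-\kappa)}$ and $1-u=\frac{n(1-\epsilon)}{n-\kappa}$, so that $(1-\lambda)^{-\kappa}(1-u)^n=e^{-n\,\kl(\kappa/n\|\epsilon)}$.
\end{proof}

\subsection{Bounds for Deterministic Learners}

A majority vote over the seed removes the randomization, at the cost of a factor of two in the risk.

\begin{pacbound}{1$'$}
For any class of VC dimension at most $d$, where $d\ge1$, and any $n$ and $\epsilon$ with $n\epsilon>d$, there is a deterministic learner $B$ such that, for all realizable $D$,
\[
\Pr\big(R_D(B(S_n))\ge2\epsilon\big)\ \le\ 2\,e^{-I_d(n\epsilon)}.
\]
\end{pacbound}

\begin{proof}
Take $A$ and $\lambda$ from PAC-Bound~\ref{pb:poisson}. Let $B(S_n)$ be the majority vote of $A(S_n)$ over the seed, and let $\bar R$ be the average of $R_D(A(S_n))$ over the seed. Wherever the vote errs, at least half of the voters err, which gives the standard inequality $R_D(B(S_n))\le2\bar R$ \citep[see][]{germain}. By Jensen's inequality, $\E e^{\lambda n\bar R}\le2(1-\lambda)^{-d}$, and we conclude as before.
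\end{proof}

On a finite input space, the risk need not increase at all.

\begin{pacbound}{2$'$}
For any class of VC dimension at most $d$ on a finite space $\X$, where $d\ge1$, any $\epsilon\in(0,1/2]$ and any $n>d/\epsilon$, some deterministic learner satisfies PAC-Bound~\ref{pb:kl} with $\kappa=d$ and with the right-hand side multiplied by $4n\ln(3|\X|)$.
\end{pacbound}

\begin{proof}
Take $\lambda$ and $k$ from the proof of PAC-Bound~\ref{pb:kl}, and let $\mu=(1-\lambda)^{-d}\ge1$. As $k\le n$, that proof only involves sets $Z$ with $|Z|\le2n$. There are at most $(3|\X|)^{2n}$ of them.

Draw the entries $h_S$ independently, each with the marginal distribution given by Theorem~\ref{thm:lko}. Then $V_\lambda(H,Z)$ is a sum of independent variables in $[0,1]$ whose means add up to at most $\mu$, so $\E e^{V_\lambda(H,Z)}\le e^{(e-1)\mu}<e^{2\mu}$. By Markov's inequality and a union bound, some consistent table satisfies
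\[
V_\lambda(H,Z)\ \le\ 2\mu+2n\ln(3|\X|)\ \le\ 4n\ln(3|\X|)\,\mu
\]
for all these $Z$. With this table, \eqref{eq:single} holds with the additional factor $4n\ln(3|\X|)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Each lower bound of this section uses a finite class and a uniformly random target. We may therefore fix the seed of the learner.

\subsection{The Exponential Moment Is Exact}

The following theorem is the counterpart, for exponential moments, of the result of \citet{lls} on the expected risk.

\begin{theorem}\label{thm:exact}
For any $d\ge1$ and any $\lambda\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_\Hc\ \inf_A\ \sup_D\ \E e^{\lambda nR_D(A(S_n))}\ =\ (1-\lambda)^{-d},
\]
where $\Hc$ ranges over classes of VC dimension at most $d$, and $D$ over realizable distributions.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:mgf} with $\nu=n-n^{2/3}$ and with $\lambda n/\nu$ in place of $\lambda$. By Chebyshev's inequality, $\Pr(\Poi(\nu)\le n)\to1$.

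For the lower bound, fix $\eta>0$ and integers $q,T\ge2$. The inputs are the non-root nodes of $d$ complete $q$-ary trees of depth $T$, together with one point $*$. A target chooses one leaf in each tree. It labels these leaves and their ancestors by $1$, and all other inputs by $0$. No two nodes of the same tree are shattered, so the VC dimension is at most $d$. For large $n$, give mass $\eta/n$ to each node and the remaining mass to $*$.

In tree $i$, let $v_i$ be the deepest positive node of the sample, or the root if there is none. Let $N_i=T-\mathrm{depth}(v_i)$. For a non-root node $w$, let $\rho(w)$ be the fraction of the downward paths from $w$ to a leaf that contain no sampled node, endpoints included. Let $E$ be the event that, for each $i$, either $v_i$ is a leaf or the values of $\rho$ at its children sum to at least $2$. This event is determined by the sample.

Given the sample, the target is uniform among the consistent ones. A child $w$ of $v_i$ is thus positive with probability proportional to $\rho(w)$. On $E$, this probability is at most $1/2$, and the same then holds for every node strictly below $v_i$. Any prediction at such a node is wrong with probability at least that of the label $1$. These probabilities sum to $N_i$ in tree $i$. Therefore, by Jensen's inequality applied conditionally on the sample,
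\[
\E e^{\lambda nR_D(A(S_n))}\ \ge\ \E\Big[\mathbf 1_E\,e^{\lambda\eta\sum_iN_i}\Big]\ \ge\ \E e^{\lambda\eta\sum_iN_i}-e^{\eta dT}\Pr(E^c).
\]

Let $n\to\infty$. In the limit, the nodes are absent from the sample independently, each with probability $e^{-\eta}$. The $N_i$ are then independent, with $\Pr(N_i\ge j)=e^{-\eta j}$ for $0\le j\le T$, whatever the value of $q$. Moreover, the values of $\rho$ at the $q$ children of a fixed node are independent, lie in $[0,1]$, and have mean at least $e^{-\eta T}$. Chebyshev's inequality and a union bound over the $dT$ proper ancestors of the target leaves show that the limit of $\Pr(E^c)$ tends to $0$ as $q\to\infty$.

Finally, let $T\to\infty$ and then $\eta\to0$. Each $\eta N_i$ converges in distribution to an exponential variable of mean one, and Fatou's lemma gives the lower bound $(1-\lambda)^{-d}$.
\end{proof}

\subsection{The Binomial Tail Is Necessary}

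For a prime $q>d+1$, let $\mathcal P$ be the set of polynomials of degree less than $d$ over the field $\F_q$. We use the familiar set system formed by their graphs.

\begin{proposition}\label{prop:binomial}
For any $d\ge1$, any $n$ and any $\epsilon\in(0,1/2)$,
\[
\delta_d(n,\epsilon)\ \ge\ \frac{1-2\epsilon}{1-\epsilon}\,\Pr\big(\Bin(n,\epsilon)\le d-1\big).
\]
\end{proposition}

\begin{proof}
Let $\X=\F_q^2$. The target $g\in\mathcal P$ labels $(u,v)$ by $1$ if and only if $v=g(u)$. Any $d$ positive points determine $g$, so the VC dimension is at most $d$.

Fix $p\in(\epsilon,1/2)$ and take $q\ge(d+1)/(p-\epsilon)$. Let $D_g$ draw a uniform positive example with probability $p$, and a uniform negative example otherwise. Define $D'_g$ in the same way, except that the input of the example labeled $0$ is uniform on all of $\X$. The two distributions are within total variation distance $1/q$. We may thus draw the sample from $D'_g$, at a cost of $n/q$ in probability. The examples labeled $0$ then carry no information on $g$.

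Condition on a sample with at most $d-1$ positive examples, and let $h$ be the output. Let $\theta$ be the fraction of $\X$ that $h$ labels by $1$, and let $c_g$ be the corresponding fraction of the graph of $g$. For each $u$ that occurs in no positive example, $g(u)$ is conditionally uniform. Hence $\E c_g\le\theta+d/q$. On the other hand, $R_{D_g}(h)\le\epsilon$ implies
\[
p(1-c_g)+(1-p)\theta\ =\ R_{D'_g}(h)\ \le\ \epsilon+1/q,
\]
and so $p\,c_g\ge(1-p)(\theta+d/q)$. By Markov's inequality, this has conditional probability at most $p/(1-p)$. We obtain
\[
\delta_d(n,\epsilon)\ \ge\ \frac{1-2p}{1-p}\,\Pr\big(\Bin(n,p)\le d-1\big)-\frac nq\,.
\]
Let $q\to\infty$ and then $p\downarrow\epsilon$.
\end{proof}

\subsection{The Binomial Tail Is Not Sufficient}

With $t=n\epsilon$ large and $\epsilon$ small, Proposition~\ref{prop:binomial} gives the order $t^{d-1}e^{-t}$, while PAC-Bound~\ref{pb:poisson} gives $t^de^{-t}$. The extra factor $t$ might seem to be an artifact of Markov's inequality, but it is necessary as soon as $d\ge2$. Indeed, to keep the VC dimension at most $d$, we do not need every $d$ positive points to determine the target. It is enough that every set of $d+1$ positive points have \emph{some} proper subset that does.

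\begin{proposition}\label{prop:extra}
Let $d\ge2$ and $t>0$. If $n\to\infty$ and $n\epsilon\to t$, then
\[
\liminf\ \delta_d(n,\epsilon)\ \ge\ e^{-1}\Pr\big(\Poi(t)=d\big).
\]
\end{proposition}

\begin{proof}
Let $\X$ be the disjoint union of $\X_1=\F_q^3$, $\X_2=\F_q\times\mathcal P$ and a point $*$. A target is a pair $(g_0,g_1)\in\mathcal P^2$. Its positive points are
\[
\big(u,g_0(u),g_1(u)\big)\in\X_1\quad(u\in\F_q)
\qquad\text{and}\qquad
\big(v,\,g_0+vg_1\big)\in\X_2\quad(v\in\F_q).
\]
The target is determined by any $d$ of its positive points in $\X_1$, and by any two of its positive points in $\X_2$. A shattered set of size $d+1$ would consist of positive points of one target, so it would contain a subset of one of these two kinds. This subset is proper, because $d\ge2$. Labeling it by $1$ forces the label $1$ on the remaining points, a contradiction. Thus the VC dimension is at most $d$.

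Fix $q$, and let $p=\epsilon/(1-(d+1)/q)$. Give mass $(1-1/d)p/q$ to each point of $\X_1$, mass $p/(dq)$ to each point of $\X_2$, and the remaining mass to $*$. This is possible once $\epsilon$ is small enough. The positive points of each target have total mass $p$. Two distinct targets share at most $d$ positive points, so they disagree on a set of mass at least $2p(1-d/q)>2\epsilon$. Consequently, a classifier has risk at most $\epsilon$ for at most one target.

Call a sample \emph{critical} for a target if it has exactly $d$ positive examples, namely $d-1$ distinct points of $\X_1$ and one point of $\X_2$. Then
\begin{equation}\label{eq:critical}
\Pr(\text{critical})\ \ge\ \Pr\big(\Bin(n,p)=d\big)\Big(1-\frac1d\Big)^{d-1}\Big(1-\frac{d^2}{q}\Big).
\end{equation}

Now fix the $n$ inputs. Let $\mathcal J$ be the family of index sets that occur as the set of positive examples of a target for which the sample is critical. Each $J\in\mathcal J$ determines the labeled sample, and hence the output of the learner. So there are at most $|\mathcal J|$ targets for which the sample is critical and the risk is at most $\epsilon$.

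For each $J\in\mathcal J$, exactly $q$ targets are positive on all the inputs indexed by $J$. Indeed, these inputs prescribe $d-1$ values of $g_1$, which leaves $q$ choices. The point of $\X_2$ then determines $g_0$, and the prescribed values of $g_0$ hold automatically because they hold for one target. It follows that $q|\mathcal J|$ is at most the number of pairs formed by a target and a set of $d$ indices on which it is positive. The expected number of such pairs is $|\mathcal P|^2\binom ndp^d$. Dividing by the number of targets gives
\begin{equation}\label{eq:lucky}
\Pr(\text{critical and risk at most }\epsilon)\ \le\ \frac1q\binom nd p^d.
\end{equation}

Subtract~\eqref{eq:lucky} from~\eqref{eq:critical}. Let $n\to\infty$, so that $np\to t/(1-(d+1)/q)$, and then let $q\to\infty$. The result follows from $(1-1/d)^{d-1}\ge e^{-1}$.
\end{proof}

\begin{remark}
The assumption $d\ge2$ cannot be dropped. Let $\Hc$ have VC dimension one, and flip labels so that it contains the zero function. Following \citet{bendavid}, write $x\preceq x'$ if every concept that is positive at $x'$ is positive at $x$. Any two positive points of a realizable distribution are comparable, since otherwise they would be shattered. Predict $1$ at $x$ exactly when $x\preceq x'$ for some positive $x'$ of the sample. This rule errs only on positive points. If these have mass more than $\epsilon$, then those with positive mass at most $\epsilon$ strictly above them have total mass at least $\epsilon$, and sampling one of them suffices. Hence $\delta_1(n,\epsilon)\le(1-\epsilon)^n$, which is~\eqref{eq:cg} for $d=1$.
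\end{remark}

\section{The Minimax Failure Probability and the Sample Complexity}\label{sec:minimax}

We now bring the upper and lower bounds together, first for the failure probability and then for the sample complexity.

\subsection{The Failure Probability}

\begin{theorem}\label{thm:finite}
For any $d\ge1$, any $\epsilon\in(0,1/3]$ and any $n>d/\epsilon$,
\[
\frac{1}{11\,n\epsilon}\ e^{-n\,\kl(d/n\|\epsilon)}\ \le\ \delta_d(n,\epsilon)\ \le\ 5\sqrt{n\epsilon}\ e^{-n\,\kl(d/n\|\epsilon)}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:hlw} and PAC-Bound~\ref{pb:kl}, since $1+12(n+1)\epsilon\le17n\epsilon$. For the lower bound, Proposition~\ref{prop:binomial} gives
\[
\delta_d(n,\epsilon)\ \ge\ \frac12\Pr\big(\Bin(n,\epsilon)=d-1\big)\ \ge\ \frac{d}{3n\epsilon}\Pr\big(\Bin(n,\epsilon)=d\big).
\]
The last probability equals $e^{-n\,\kl(d/n\|\epsilon)}\Pr(\Bin(n,d/n)=d)$. The distribution $\Bin(n,d/n)$ has mode $d$ and variance at most $d$. By Lemma~\ref{lem:mode}, its mass at $d$ is at least $(13d)^{-1/2}$, and $3\sqrt{13}<11$.
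\end{proof}

For small $\epsilon$, the ratio between the two sides can be made independent of $n\epsilon$.

\begin{theorem}\label{thm:limit}
Let $d\ge2$ and $t>d$. If $n\to\infty$ and $n\epsilon\to t$, then
\[
\frac{e^{-I_d(t)}}{\min\Big\{e^2\sqrt d,\ \ 10\big(1+\sqrt{2I_d(t)}\big)\Big\}}
\ \le\ \liminf\delta_d(n,\epsilon)\ \le\ \limsup\delta_d(n,\epsilon)\ \le\ 2\,e^{-I_d(t)}.
\]
\end{theorem}

\begin{proof}
The upper bound is PAC-Bound~\ref{pb:poisson}. Let $\underline\delta$ denote the limit inferior. By Proposition~\ref{prop:extra} and the inequality $d!\le e\sqrt d\,(d/e)^d$,
\[
\underline\delta\ \ge\ \frac{t^de^{-t}}{e\,d!}\ \ge\ \frac{e^{-I_d(t)}}{e^2\sqrt d}\,.
\]
Proposition~\ref{prop:binomial} gives $\underline\delta\ge\Pr(\Poi(t)\le d-1)$. Together with Proposition~\ref{prop:extra}, this yields $(1+e)\,\underline\delta\ge\Pr(\Poi(t)\le d)$. We conclude by Lemma~\ref{lem:zs}, as $(1+e)\sqrt{2\pi}<10$.
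\end{proof}

\subsection{The Sample Complexity}

\begin{theorem}\label{thm:complexity}
Let $d\ge2$, let $L=\ln(1/\delta)\ge4$, and let $\Delta=3+\frac12\ln\min\{d,L\}$. Then
\[
\tau_d(L-\Delta)\ \le\ \liminf_{\epsilon\to0}\,\epsilon\,m_d(\epsilon,\delta)\ \le\ \limsup_{\epsilon\to0}\,\epsilon\,m_d(\epsilon,\delta)\ \le\ \tau_d(L+\ln2).
\]
In particular, both limits are within $(\Delta+1)\big(1+\sqrt{2d/L}\big)$ of $\tau_d(L)$.
\end{theorem}

\begin{proof}
PAC-Bound~\ref{pb:poisson} gives $m_d(\epsilon,\delta)\le\lceil\tau_d(L+\ln2)/\epsilon\rceil$ for every $\epsilon$.

Since $L\ge4$, we have $L>\Delta$. Let $t=\tau_d(L-\Delta)$ and $n=\lfloor t/\epsilon\rfloor$, so that
\[
e^{-I_d(t)}=e^3\,\delta\,\sqrt{\min\{d,L\}}\,.
\]
Because $1+\sqrt{2L}\le2\sqrt L$, the denominator in Theorem~\ref{thm:limit} is at most $20\sqrt{\min\{d,L\}}$. As $e^3>20$, we get $\delta_d(n,\epsilon)>\delta$, and hence $m_d(\epsilon,\delta)>n$, for all small $\epsilon$. The last assertion follows from Lemma~\ref{lem:tau}.
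\end{proof}

\begin{corollary}\label{cor:regimes}
Let $d\ge2$ and $L\ge4$, and let $M$ be either of the two limits in Theorem~\ref{thm:complexity}.
\begin{enumerate}
\item[(i)] If $L\to\infty$ and $L/d\to0$, then $M=d+(1+o(1))\sqrt{2dL}$.
\item[(ii)] If $L\ge d$, then $M=\tau_d(L)+O(\ln d)$, with a universal constant.
\item[(iii)] If $d$ is fixed and $L\to\infty$, then $M=L+d\ln L+O_d(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Lemma~\ref{lem:tau} gives $\tau_d(L)=d+\sqrt{2dL}+O(L)$, and the error in Theorem~\ref{thm:complexity} is $O(\sqrt{d/L}\,\ln L)$. Both error terms are $o(\sqrt{dL})$. Statement (ii) is immediate. Statement (iii) follows from (ii) and the identity $\tau_d(L)=L+d+d\ln(\tau_d(L)/d)$.
\end{proof}

For comparison, the tail~\eqref{eq:cg} would give $L+(d-1)\ln L+O_d(1)$ in case (iii).

\subsection{Computation of the Bounds}

One obtains $\tau_d(L)$ by solving $I_d(t)=L$, for instance by bisection on the interval given in Lemma~\ref{lem:tau}. As an example, take $d=100$ and $\delta=0.05$. By PAC-Bound~\ref{pb:poisson}, about $130/\epsilon$ examples suffice. By Proposition~\ref{prop:binomial}, about $117/\epsilon$ are necessary for small $\epsilon$. The bound of \citet{acsz}, which holds for a deterministic learner that does not depend on $\delta$, requires about $1000/\epsilon$. PAC-Bound~1$'$ gives a deterministic learner with about $260/\epsilon$.

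\section{Conclusion}\label{sec:conclusion}

A leave-one-out bound implies a bound on the generating function of missed sets of all sizes (Theorem~\ref{thm:lko}). For VC classes, this determines the limiting minimax exponential moment of the risk exactly (Theorem~\ref{thm:exact}). It also determines the minimax failure probability up to a polynomial factor (Theorems~\ref{thm:finite} and~\ref{thm:limit}), and the sample complexity beyond its leading term (Corollary~\ref{cor:regimes}).

Three questions remain open. The first is the factor of order at most $\sqrt d$ in Theorem~\ref{thm:limit}. Because of it, we do not identify the coefficient of $\sqrt d$ in the sample complexity when $\delta$ is fixed. The second is whether a single learner can satisfy PAC-Bound~\ref{pb:poisson} at all confidence levels, since ours depends on $\lambda$. The third is whether deterministic learners can avoid the factor of two in PAC-Bound~1$'$ with no dependence on the size of the input space.

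\appendix
\section{Auxiliary Mathematical Results}\label{app}

\begin{lemma}\label{lem:tau}
For any $\kappa>0$ and $L\ge0$,
\[
\kappa+\sqrt{2\kappa L}\ \le\ \tau_\kappa(L)\ \le\ \kappa+\sqrt{2\kappa L}+L.
\]
Moreover, $\tau_\kappa(b)-\tau_\kappa(a)\le(b-a)\big(1+\sqrt{2\kappa/b}\big)$ whenever $0\le a<b$.
\end{lemma}

\begin{proof}
Let $v=\sqrt{2L/\kappa}$. The inequality $\ln(1+v)\ge v-v^2/2$ gives $I_\kappa(\kappa(1+v))\le L$. The inequality $1+v+v^2/2\le e^v$ gives $I_\kappa(\kappa(1+v+v^2/2))\ge L$. This proves the first assertion. It follows that
\[
\tau_\kappa'(L)\ =\ 1+\frac{\kappa}{\tau_\kappa(L)-\kappa}\ \le\ 1+\sqrt{\frac{\kappa}{2L}}\,.
\]
Integrate from $a$ to $b$, and use $\sqrt b-\sqrt a\le(b-a)/\sqrt b$.
\end{proof}

The next fact is standard.

\begin{lemma}\label{lem:mode}
An integer-valued random variable of variance $v$ takes some value with probability at least $(1+12v)^{-1/2}$.
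\end{lemma}

\begin{proof}
Let $p$ be the largest probability of a value. Add an independent uniform variable on $[0,1]$ and subtract the mean. The resulting variable $W$ has variance $v+1/12$ and density at most $p$. Thus $\Pr(|W|>r)\ge1-2pr$, and
\[
v+\frac1{12}\ \ge\ \int_0^{1/(2p)}2r(1-2pr)\,dr\ =\ \frac{1}{12p^2}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zs}
For any integer $d\ge1$ and any $t>d$,
\[
\Pr\big(\Poi(t)\le d\big)\ \ge\ \frac{e^{-I_d(t)}}{\sqrt{2\pi}\,\big(1+\sqrt{2I_d(t)}\big)}\,.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. \citet{zs} prove that, for $p\in(0,1)$ and integers $1\le d\le np$,
\[
\Pr\big(\Bin(n,p)\le d\big)\ \ge\ \Phi\Big(-\sqrt{2n\,\kl(d/n\|p)}\Big).
\]
Take $p=t/n$ and let $n\to\infty$, so that $n\,\kl(d/n\|p)\to I_d(t)$. Then apply the classical bound $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}\,(1+z))$, valid for $z\ge0$.
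\end{proof}

\end{document}
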